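\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand\OPT{\ensuremath{\mathrm{OPT}}\xspace}
\newcommand\Kr{\ensuremath{\mathrm{KruskalMLST}}\xspace}
\newcommand\Gr{\ensuremath{\mathrm{GreedyMLST}}\xspace}
\newcommand\Ca{\ensuremath{\mathrm{C_{2a}}}\xspace}

\title{A simpler analysis of the Kruskal-based algorithm\\ for the multi-level Steiner tree problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-level Steiner tree problem, in which the terminals $T$ of an undirected graph have priorities, and every two terminals must be joined at a rate no lower than the smaller of their priorities. Edge costs are nonnegative and nondecreasing in the rate. Ahmed et al.\ proved that a Kruskal-based algorithm is a $2\ln|T|$-approximation for this problem. They bound each iteration by averaging over a tour of the optimal tree, and then sum a harmonic series.

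We replace these steps by one induction, which cuts the optimal tree halfway between the last two surviving terminals. The only estimate needed is $(a+b)^2\ge 4ab$, and the resulting ratio is $\log_2|T|\approx 1.443\ln|T|$.
\end{abstract}

\section{Introduction}
We consider a version of the Steiner tree problem in which some terminals need better connections than others. It is also called the priority Steiner tree problem~\cite{CGNS} or the quality-of-service multicast tree problem~\cite{CNS}. Our terminology follows Ahmed et al.~\cite{Ahmed}.

\begin{definition}[Multi-level Steiner tree (MLST)]\label{def:mlst}
Suppose we are given a connected undirected graph $G=(V,E)$, a nonempty set $T\subseteq V$ of terminals, and priorities $P\colon T\to\{1,\dots,\ell\}$. An MLST is a subtree of $G$ containing $T$, with a rate $y(e)\in\{1,\dots,\ell\}$ on each of its edges, in which every edge between terminals $u$ and $v$ has rate at least $\min\{P(u),P(v)\}$.
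\end{definition}

Edge $e$ costs $c_i(e)$ at rate $i$, where $0=c_0(e)\le c_1(e)\le\dots\le c_\ell(e)$ and rate $0$ means that $e$ is unused. Nothing else is assumed about the costs. The goal is an MLST minimizing $\sum_e c_{y(e)}(e)$, and \OPT denotes this minimum. For terminals $u$ and $v$, we write $\sigma(u,v)$ for their distance in $G$ when all edges are priced at rate $\min\{P(u),P(v)\}$.

\subsection{Related work}
Charikar et al.~\cite{CNS} obtain a $2(\ln|T|+1)$-approximation, called \Ca in~\cite{Ahmed}, by attaching the terminals in order of priority. Ahmed et al.~\cite{Ahmed} introduce Algorithms \Kr and \Gr, which join the cheapest pair first. Their main theorem is that \Kr is a $2\ln|T|$-approximation. Sahneh et al.~\cite{SKS} improve the ratio of \Ca to $\lceil\log_2|T|\rceil+1$. (In~\cite{CNS,SKS}, the root is not counted in $T$.) On the negative side, Chuzhoy et al.~\cite{CGNS} prove $\Omega(\log\log n)$ hardness on $n$-vertex graphs unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$.

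These upper bounds descend from the analysis of the greedy online Steiner tree algorithm by Imase and Waxman~\cite{IW}; see also Alon and Azar~\cite{AA}, and the earlier lemma on tours by Rosenkrantz et al.~\cite{RSL}. The common task is to take $k$ ordered points in a tree of length $L$ and bound the total distance from each point to its nearest predecessor. This sum appears again in recent work of Gholami et al.~\cite[Lemma~4.11]{GHHJ}, who bound it by $2L\ln k$ using an Euler tour.

\subsection{Our contributions}
We bound the nearest-predecessor sum by $L\log_2 k$ with a direct induction (Lemma~\ref{lem:cut}). It follows that \Kr is a $\log_2|T|$-approximation, which implies the main theorem of~\cite{Ahmed}. The proof is self-contained. It needs no tour, no packing or averaging estimate, and no harmonic sum or grouping into scales. It also covers \Gr and \Ca. Finally, we show that the ratio of \Kr is tight within a factor of $2$ when $\ell$ may grow with $|T|$ and ties are broken adversarially.

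The reduction to nearest predecessors is standard, and a bound of $L\log_2 k+O(L)$ already follows from the arguments in~\cite{RSL,IW,SKS}. Our contribution is the proof by cutting at a midpoint, which we have not seen elsewhere. Its closing calculation resembles the familiar one for the recurrence $f(n)=\max_{a+b=n}\bigl(f(a)+f(b)+\min\{a,b\}\bigr)$; see McIlroy~\cite{McIlroy}.

\section{Preliminaries}
We recall the algorithm and then, for comparison only, the existing proofs.

\subsection{Review of the Kruskal-based algorithm of Ahmed et al.}\label{sec:alg}
The algorithm maintains edge rates $y$ and a set $S$ of surviving terminals. Upgrading edge $e$ to rate at least $i$ costs $\max\{0,c_i(e)-c_{y(e)}(e)\}$. Let $\sigma'(u,v)$ be the least cost of upgrading a $u$--$v$ path to rate at least $\min\{P(u),P(v)\}$. Clearly $\sigma'\le\sigma$ at all times.

\medskip
\noindent\textbf{Algorithm \Kr}~\cite{Ahmed}
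\begin{enumerate}
\item Start with $y=0$ and $S=T$.
\item While $|S|>1$, pick distinct $u,v\in S$ minimizing $\sigma'(u,v)$, named so that $P(u)\ge P(v)$. Upgrade a path attaining $\sigma'(u,v)$, and delete $v$ from $S$. The amount paid is the \emph{connection cost} of $v$.
\item While the edges of positive rate contain a cycle, discard an edge of lowest rate on that cycle.
\end{enumerate}

The output is an MLST. Indeed, each deleted terminal $v$ is joined at rate at least $P(v)$ to a survivor of no lower priority. Following these links joins $v$ to the last survivor at rate at least $P(v)$, so every two terminals are joined at the required rate. Step~3 preserves this, since the rest of the cycle can replace the discarded edge. The output costs at most the sum of the connection costs.

\subsection{Review of the earlier analyses}
The proof in~\cite{Ahmed}, like that in~\cite{CNS}, has two stages. The first is a packing estimate. When $m$ terminals survive, one restricts the optimal tree to them, walks around it at cost at most $2\OPT$, and averages over consecutive terminals to find a pair of cost at most $2\OPT/m$. (Disjoint balls around the survivors give the same estimate.) The second stage sums over $m$ and compares the harmonic series with a logarithm. The packing estimate is exact on a unit star with $m$ terminal leaves, so its factor $2$ cannot be lowered.

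To reach base $2$, Sahneh et al.~\cite{SKS} add further steps. They pad the number of terminals to a power of two, split the tour into two matchings, use the cheaper matching to pay for half of the terminals, and repeat on the other half.

\section{Analysis of the Kruskal-based MLST algorithms}

\begin{theorem}\label{thm:main}
On every MLST instance, and however ties are broken, Algorithm \Kr returns a solution of cost at most $\log_2|T|\cdot\OPT$. In particular, it is a $2\ln|T|$-approximation.
\end{theorem}

\begin{proof}
Fix an optimal MLST $\mathcal T^*$. Let the length of each of its edges be the cost that $\mathcal T^*$ pays for it, and let $d$ denote distance in $\mathcal T^*$. The path in $\mathcal T^*$ between terminals $u$ and $v$ has rates at least $\min\{P(u),P(v)\}$, so $\sigma'(u,v)\le\sigma(u,v)\le d(u,v)$.

List the terminals as $t_1,t_2,\dots,t_{|T|}$ in reverse order of deletion, with $t_1$ the last survivor. When $t_i$ is deleted, every pair $(t_i,t_j)$ with $j<i$ is available to the algorithm. Hence the connection cost of $t_i$ is at most $\min_{j<i}d(t_i,t_j)$. It remains to prove a fact about trees.

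\begin{lemma}\label{lem:cut}
Let $t_1,\dots,t_k$ be $k\ge1$ distinct vertices of a tree with nonnegative edge lengths, total length $L$, and distance function $d$. Then
\[
\sum_{i=2}^{k}\,\min_{j<i}d(t_i,t_j)\le L\log_2 k .
\]
\end{lemma}

\begin{proof}
We use induction on $k$; both sides vanish for $k=1$. For $k\ge2$, the first term is $\delta=d(t_1,t_2)$. Cut the tree at the midpoint of the $t_1$--$t_2$ path, by breaking one edge of that path into two pendant edges (possibly of length zero). This leaves a tree containing $t_1$ and a tree containing $t_2$. They have lengths $L_1,L_2\ge\delta/2$ and contain $k_1,k_2\ge1$ of the $t_i$, where $L_1+L_2=L$ and $k_1+k_2=k$.

For $i\ge3$, restricting the minimum to predecessors on the same side as $t_i$ cannot decrease it. So, by induction on each side, the terms with $i\ge3$ sum to at most
\begin{align*}
L_1\log_2k_1+L_2\log_2k_2
&=L\log_2k-L_1\log_2\frac{k}{k_1}-L_2\log_2\frac{k}{k_2}\\
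&\le L\log_2k-\frac{\delta}{2}\log_2\frac{k^2}{k_1k_2}
\;\le\; L\log_2k-\delta,
\end{align*}
because $k^2\ge4k_1k_2$. Adding the first term proves the lemma.
\end{proof}

Applying Lemma~\ref{lem:cut} to $\mathcal T^*$, whose length is \OPT, proves the theorem.
\end{proof}

Theorem~\ref{thm:main} also implies the finer bound $2\bigl(\frac12+\dots+\frac1{|T|}\bigr)\OPT$ that appears inside the proof in~\cite{Ahmed}, since $\log_2\frac{m}{m-1}\le\frac2m$ for every $m\ge2$.

Two other algorithms fit the same argument. Algorithm \Gr~\cite{Ahmed} is \Kr with pairs and paths chosen according to $\sigma$ instead of $\sigma'$. Algorithm \Ca~\cite{CNS} lists the terminals as $t_1,\dots,t_{|T|}$ by nonincreasing priority, starts from the root $t_1$, and joins each $t_i$ to the current tree by a cheapest path of rate $P(t_i)$.

\begin{theorem}
Algorithms \Gr and \Ca (with the root counted in $T$) return solutions of cost at most $\log_2|T|\cdot\OPT$.
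\end{theorem}

\begin{proof}
Use the reverse order of deletion for \Gr, and the order of insertion for \Ca. In both cases, connecting $t_i$ costs at most $\sigma(t_i,t_j)\le d(t_i,t_j)$ for every $j<i$. Now apply Lemma~\ref{lem:cut} to $\mathcal T^*$.
\end{proof}

\subsection{Tightness}
This subsection is not needed for the theorems above. Using the graphs of Imase and Waxman~\cite{IW}, Ahmed et al.~\cite{Ahmed} show that \Gr and \Ca can have ratio $1+\frac12\log_2(|T|-1)$. We adapt their example to \Kr, using priorities to keep the algorithm from profiting from its earlier purchases.

Let $q\ge1$, and let the terminals $0,1,\dots,2^q$ form a path whose edges cost $1$ at every rate, so that $\OPT\le2^q$. For $v\ge1$, let $b(v)$ be the largest power of two dividing $v$, and set $P(v)=1+\log_2b(v)$. Set $P(0)=\ell=q+2$. Give each $v\ge1$ a \emph{detour}: a two-edge path from $v-b(v)$ to $v$ through a new nonterminal. Each of these two edges costs $b(v)/2$ at rates up to $P(v)$, and $b(v)$ at higher rates.

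We claim that \Kr may delete the nonzero terminals in order of nondecreasing priority, buying the detour of each. Suppose it has done so up to now, and $v$ is next. Terminal $v-b(v)$ has higher priority and so survives. Hence the detour of $v$ is available at cost $b(v)$.

To see that nothing is cheaper, take survivors $u<w$. Both have priority at least $P(v)$, and so are multiples of $b(v)$. Upgrading a path edge or a detour to a rate at least $P(v)$ costs at least the length of the interval it spans, unless it is a detour already bought at rate $P(v)$. Each such exception spans $[z-b(v),z]$ for a deleted multiple $z$ of $b(v)$, and therefore misses the interior of $[w-b(v),w]$. Every $u$--$w$ path must cover this interval, so $\sigma'(u,w)\ge b(v)$, which proves the claim.

The detours form a tree, so Step~3 discards nothing. The output therefore costs
\[
\sum_{v=1}^{2^q}b(v)=2^q+q\,2^{q-1}\ge\Bigl(1+\tfrac12\log_2(|T|-1)\Bigr)\OPT .
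\]

\section{Conclusion}
We derived the approximation guarantee of \Kr from a single induction on the optimal tree, and lowered it from $2\ln|T|$ to $\log_2|T|$ in the process. With unboundedly many priorities and adversarial tie-breaking, the best possible coefficient of $\log_2|T|$ lies between $\frac12$ and $1$. We leave open whether an equally short argument can determine it.

\end{document}
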